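\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Exact Privacy Accounting for the Gaussian Mechanism\\ Sampled without Replacement under Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the privacy curve of $k$ non-adaptive Gaussian sum queries, each answered on a fresh batch drawn without replacement, when neighbouring datasets differ by a substitution. No pair of datasets dominates a single query, so the usual composition theorem is not tight. Lebeda, Regehr, Kamath and Steinke conjectured that the composed curve nevertheless equals the curve for the remove relation.

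We prove this equality for every $\eps$ that exceeds the mean privacy loss by a lower-order term. The result holds for all sampling rates and all $k$. It requires a noise multiplier of at least $1$ for scalar queries, and at least an absolute constant in arbitrary dimension. We also show that the conjecture is false as stated, and that the mean is the right threshold: for sampling rates near $1$, equality fails essentially everywhere below it. Our main tool is a lossless composition theorem for pairs of distributions that are not dominating.
\end{abstract}

\section{Introduction}

Differential privacy bounds a divergence over all pairs of neighbouring datasets, while a numerical accountant evaluates that divergence for one pair of distributions. The two agree when some pair of datasets is worst for a single step at every real $\eps$, including negative values. That pair then stays worst under composition~\cite{ZDW22}.

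This argument is unavailable for one of the most basic private mechanisms: draw a batch of fixed size, add Gaussian noise to its sum, and protect against the substitution of a record. For $\eps\ge0$ the worst case of one step is
\[
D=(-1,\dots,-1,1),\qquad D'=(-1,\dots,-1,-1),
\]
and for $\eps<0$ it is the reversed pair. An adversary who asks $k$ queries can mix the two directions. The adversary can also give the common records any intermediate value, or move them off the line in higher dimension, with a different choice for each query.

Lebeda, Regehr, Kamath and Steinke~\cite{LRKS24} showed that mixing directions does help the adversary under Laplace noise. For Gaussian noise they found that the accountant built from the best dominating pair leaves a substantial gap, and can lose even to R\'enyi accounting. They conjectured that the truth is their lower bound, obtained by repeating $(D,D')$ in every query. This lower bound is also the privacy curve for the remove relation.

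We show that their formula is exact in the small-$\delta$ range where privacy guarantees are reported, although it is not valid for all $\eps\ge0$. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:main} we state the main theorem. Above a constant noise level, the substitution and remove curves coincide from just past the mean privacy loss onwards, in any dimension. There is no error term in $\eps$ or in $\delta$.
\item In Section~\ref{sec:composition} we prove a general composition theorem in which domination is replaced by an inequality between integrated privacy curves and a regularity condition. Section~\ref{sec:gaussian} verifies its hypotheses for the Gaussian mechanism.
\item In Section~\ref{sec:explicit} we give explicit constants for scalar queries. For the parameters plotted in~\cite{LRKS24}, the conjectured curve is exact for all $\eps\ge1.82$.
\item In Section~\ref{sec:limits} we refute the unrestricted conjecture for every noise level and every $k\ge2$. We also show that adaptive queries always break the equality, while still obeying an integrated form of the bound.
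\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $N_v$ for the normal distribution with mean $v$ and identity covariance. All pairs of distributions below are mutually absolutely continuous and have finite KL divergence.

\begin{definition}[Privacy Loss and Domination]
The hockey-stick divergence is $H_\alpha(P\|Q):=\sup_A\,(P(A)-\alpha Q(A))$. The privacy loss of $(P,Q)$ is $\ell:=\ln\frac{dP}{dQ}(X)$ with $X\sim P$, and the curve of the pair is
\[
H(u):=H_{e^u}(P\|Q)=\E(1-e^{u-\ell})_+,\qquad u\in\R.
\]
One pair dominates another if its curve is at least as large on all of $\R$.
\end{definition}

The loss of a product of pairs is the sum of their independent losses. We have $H(u)\ge(1-e^u)_+$, and Fubini's theorem gives
\begin{equation}\label{eq:kl}
\int_\R\big(H(u)-(1-e^u)_+\big)\,du=\E\ell=\mathrm{KL}(P\|Q).
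\end{equation}
Since $H_\alpha(P\|Q)=1-\alpha+\alpha H_{1/\alpha}(Q\|P)$, domination is preserved when both pairs are reversed.

\begin{definition}[The Mechanism]
A dataset has $n$ records. Record $i$ holds vectors $x_{i,1},\dots,x_{i,k}$ in the Euclidean unit ball of $\R^d$. For each $t\le k$, the mechanism $\M$ independently draws a uniform $B$-subset $I_t$ of the records and releases $\sum_{i\in I_t}x_{i,t}+\mathcal N(0,\sigma^2I)$. We set
\[
\gamma:=B/n\in(0,1),\qquad \mu:=2/\sigma,\qquad s:=\gamma\mu.
\]
The privacy curve $\delta_S(\eps)$ is the supremum of $H_{e^\eps}(\M(D)\|\M(D'))$ over datasets that differ in one record.
\end{definition}

The case $d=1$ is the model of~\cite{LRKS24}. Put $P_v:=(1-\gamma)N_0+\gamma N_v$. We call the one-dimensional pair $(P_\mu,P_0)$ the \emph{reference pair}, and denote its curve by $H_*$ and its KL divergence by $K_*$. Convexity gives $K_*\le\gamma\mu^2/2$. The privacy curve of $\M$ under the remove relation is~\cite{ZDW22,LRKS24}
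\[
\delta_R(\eps)=H_{e^\eps}(P_\mu^k\|P_0^k).
\]
The datasets in the introduction show that $\delta_S\ge\delta_R$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Any dependence on a parameter is indicated.

\section{Related Work}

Dominating pairs were introduced by Zhu, Dong and Wang. We use their composition theorem.

\begin{theorem}[Theorem 10 of~\cite{ZDW22}, non-adaptive case]\label{thm:zdw}
If $(P_t,Q_t)$ dominates $(P'_t,Q'_t)$ for every $t$, then $(\prod_tP_t,\prod_tQ_t)$ dominates $(\prod_tP'_t,\prod_tQ'_t)$.
\end{theorem}

For $k=1$, the equality $\delta_S=\delta_R$ on $\eps\ge0$ follows from the work of Balle, Barthe and Gaboardi~\cite{BBG18}. We need the identity behind their argument. For $\alpha\ge1$, $\beta:=1+(\alpha-1)/\gamma$ and $w:=\alpha/\beta\in(0,1]$,
\begin{equation}\label{eq:split}
P_v-\alpha P_{v'}=\gamma\Big(N_v-\beta\big(wN_{v'}+(1-w)N_0\big)\Big).
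\end{equation}

For $k>1$, earlier upper bounds either compose a symmetrized pair~\cite{DRS19,ZDW22,LRKS24} or pass through R\'enyi divergences~\cite{WBK20,BEBP24}. Bok~\cite{Bok26} compares these two kinds of accountant for fixed-size batches. Neither kind identifies the exact curve. The reduction of one step to pairs $(P_v,P_{v'})$ by a coupling is known; see~\cite{BBG18,BEBP24,Bok26}. A separate line of work changes the sampler by truncation or by adding dummy records~\cite{Gan25,FMT26}. A gap between adaptive and non-adaptive composition was found for exponential mechanisms in~\cite{DDR19}.

Our proof starts from a comparison of generalized moments, as in the tail inequalities of Pinelis~\cite{Pin98} and Bentkus~\cite{Ben04}. Those methods lose a constant factor in passing from moments to tails. We avoid the loss by proving that certain densities are monotone. For this we use a variant of the Stein kernel~\cite{Ste86}, whose use in studying densities is familiar from~\cite{NV09}.

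\section{Worst-case Pair of Datasets under Substitution}
\label{sec:main}

In this section we state our main result and reduce it to a question about triangles.

\begin{theorem}\label{thm:main}
There is an absolute constant $\sigma_0\ge1$, and for each $\theta>0$ a constant $C_\theta$, with the following property. Suppose that $\sigma\ge\sigma_0$, or that $d=1$ and $\sigma\ge1$. Then for all $\gamma$ and $k$,
\[
\delta_S(\eps)=\delta_R(\eps)\qquad\text{whenever}\qquad \eps\ge kK_*+C_\theta\,\gamma\mu\,k^\theta.
\]
\end{theorem}

The composed reference loss has mean $kK_*$ and standard deviation of order $\gamma\mu\sqrt k$. For $\theta<1/2$, the margin in the theorem is therefore a vanishing fraction of one standard deviation. The result can also be phrased in terms of $\delta$.

\begin{corollary}\label{cor:delta}
Under the same assumption on $\sigma$, we have $\delta_S(\eps)=\delta_R(\eps)$ whenever $\delta_R(\eps)\le c\min\{1,\gamma\mu\sqrt k\}$.
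\end{corollary}

Both statements are proved at the end of Section~\ref{sec:gaussian}.

\begin{definition}[Triangle Pairs]
A triangle pair is a pair $(P_v,P_{v'})$ on $\R^2$ with
\[
v=(a,h),\qquad v'=(-b,h),\qquad a,b,h\ge0,\qquad \nu:=a+b>0,
\]
such that $0,v,v'$ lie in a ball of diameter $\mu$.
\end{definition}

The reference pair corresponds to $a=\mu$ and $b=h=0$. Its reverse corresponds to $b=\mu$ and $a=h=0$.

\begin{lemma}\label{lem:reduction}
$\delta_S(\eps)$ is at most the supremum of $H_{e^\eps}$ over products of $k$ triangle pairs. If $d=1$ and $\sigma\ge1$, it suffices to use pairs with $h=0$.
\end{lemma}

\begin{proof}
Let the datasets differ in record $i$. For each query, draw a uniform $B$-subset of the other records and a uniform member $j$ of it. Then replace $j$ by $i$ with probability $\gamma$. This produces a uniform batch. Reveal the initial subsets and the indices $j$, which can only increase the divergence. Given this information, query $t$ is, after translation and scaling, the pair $(P_v,P_{v'})$ with $v=(x_{i,t}-x_{j,t})/\sigma$ and $v'=(x'_{i,t}-x_{j,t})/\sigma$. The queries remain independent, and $0,v,v'$ lie in a ball of diameter $\mu$. By Theorem~\ref{thm:zdw} it suffices to dominate each such pair by a triangle pair.

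This is trivial if $v=v'$. Otherwise, choose coordinates with $v=(a,h)$, $v'=(-b,h)$, $h\ge0$ and $a+b>0$. If $b<0$, then $\langle v,v'\rangle>|v'|^2$. Append a coordinate that is zero in $v$ and makes $|v'|^2=\langle v,v'\rangle$. The old pair is a projection of the new one. The new triangle has a right angle at $v'$ and hypotenuse $|v|\le\mu$, so it gives a triangle pair. The case $a<0$ is symmetric.

Now let $d=1$ and $\mu\le2$. Only scalars $v,v'$ of the same sign need attention. Up to reflection and reversal, $0<v'<v\le2$. We claim that $(P_v,P_0)$ dominates $(P_v,P_{v'})$. For $\alpha\ge1$ this follows from~\eqref{eq:split} and convexity. For the remaining orders it suffices to show that $H_\alpha(P_z\|P_v)$ is nonincreasing in $z\in(0,v)$ when $\alpha>1$.

With $L_z(x):=e^{zx-z^2/2}$, the optimal event is $\{L_z-\alpha L_v>(\alpha-1)(1-\gamma)/\gamma\}$. It is empty or a bounded interval $(x_1,x_2)$. The function $L_z-\alpha L_v$ peaks at
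\[
x_*=\frac{z+v}2-\frac{\ln(\alpha v/z)}{v-z}.
\]
We have $x_*\le z$, because $(v-z)^2/2\le2(1-z/v)^2\le\ln(v/z)$. For $y>0$, the value at $x_*+y$ minus the value at $x_*-y$ is a positive multiple of $\sinh(zy)/z-\sinh(vy)/v\le0$. Hence $(x_1+x_2)/2\le x_*\le z$. The derivative of the divergence in $z$ is therefore $\gamma(\phi(x_1-z)-\phi(x_2-z))\le0$, or zero if the event is empty.
\end{proof}

\section{Composition without a Dominating Pair}
\label{sec:composition}

In this section the pairs of distributions are arbitrary. We first define the regularity condition.

\begin{definition}[Regular Variables]\label{def:regular}
Let $\kappa\ge0$. A random variable $X$ is $(m,\kappa)$-smooth if $\E X<m$, its density $f$ is positive and $C^1$ on an interval $(l,r)$ with $l>-\infty$ and vanishes elsewhere, and
\[
F(u):=\int_l^u(m-y)f(y)\,dy,\qquad T(u):=F(u)/f(u)
\]
satisfy
\begin{equation}\label{eq:T}
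T'(u)=m-u-\frac{F(u)f'(u)}{f(u)^2}\ge-\kappa\qquad\text{on }(l,r).
\end{equation}
It is $(m,\kappa)$-regular if its law is a mixture of $(m,\kappa)$-smooth laws and point masses in $(-\infty,m]$.
\end{definition}

The function $T$ does not depend on the normalization of $f$. The condition $\E X<m$ says that $F(\infty)>0$. Thus $F>0$ on $(l,r)$, and $F(u)\ge F(\infty)$ for $u\ge m$. Taking $m=\E X$ would give the usual Stein kernel. A slightly larger $m$ makes~\eqref{eq:T} much easier to satisfy in the right tail.

\begin{theorem}\label{thm:composition}
Let $(P_t,Q_t)$, for $t\le k$, and $(P,Q)$ have curves $H_t$ and $H$. Put
\[
\Delta_t:=H-H_t,\qquad \Gamma_t(u):=\int_u^\infty\Delta_t(y)\,dy.
\]
Suppose that for some $m,m',\kappa\ge0$:
\begin{enumerate}
\item each $\Gamma_t$ is nonnegative on $\R$;
\item on $(0,\infty)$, each $\Gamma_t$ is zero or proportional to the density of an $(m',\kappa)$-regular variable with values in $(0,\infty)$;
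\item the privacy losses of all $k+1$ pairs are $(m,\kappa)$-regular.
\end{enumerate}
Then $H_{e^\eps}(\prod_tP_t\|\prod_tQ_t)\le H_{e^\eps}(P^k\|Q^k)$ for all $\eps\ge(k-1)m+m'+\kappa$.
\end{theorem}

The first condition allows $\Delta_t$ to be negative, provided that the deficit is paid for at larger values of $u$. Note that $\kappa$ is charged once, and not once per step. This comes from the following lemma.

\begin{lemma}\label{lem:monotone}
Let $X_i$ be finitely many independent $(m_i,\kappa)$-regular variables. On $(\sum_im_i+\kappa,\infty)$, the law of $S=\sum_iX_i$ has a nonincreasing density.
\end{lemma}

\begin{proof}
It suffices to show that $\E\psi'(S)\ge0$ for every smooth $\psi\ge0$ with compact support in this interval. By conditioning, assume that each $X_i$ is smooth or is a constant at most $m_i$. Let $I$ index the smooth variables. The claim is trivial if $I$ is empty.

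Fix $\lambda>0$ and put $V:=\lambda+\sum_{i\in I}T_i(X_i)$. As a function of $u=X_i$, with the other variables fixed, $F_i(u)/V$ is nonnegative and tends to zero at the left endpoint. Its derivative is
\[
f_i(u)\Big(\frac{m_i-u}{V}-\frac{T_iT_i'}{V^2}\Big)\le\frac{f_i(u)}V\Big(m_i-u+\kappa\frac{T_i}V\Big).
\]
Integrate by parts and discard the nonnegative term at the right endpoint. This gives
\[
\E\Big[\psi'(S)\frac{T_i}V\Big]\ge\E\Big[\frac{\psi(S)}V\Big(X_i-m_i-\kappa\frac{T_i}V\Big)\Big].
\]
We have $\sum_{i\in I}T_i/V\le1$ and $\sum_{i\in I}(X_i-m_i)\ge S-\sum_im_i$. Summing over $I$ therefore yields
\[
\E\big[\psi'(S)(1-\lambda/V)\big]\ge\E\Big[\frac{\psi(S)}V\Big(S-\sum_im_i-\kappa\Big)\Big]\ge0.
\]
Now let $\lambda\to0$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:composition}]
Replace the pairs by $(P,Q)$ one at a time. When pair $t$ is replaced, let $S$ be the sum of the other $k-1$ losses. The divergence changes by $\E\Delta_t(\eps-S)=-G'(\eps)$, where $G(\eps):=\E\Gamma_t(\eps-S)$. Here $\Gamma_t$ is bounded by~\eqref{eq:kl}, and $G$ is $C^1$ because $\Delta_t$ is bounded and continuous.

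By Lemma~\ref{lem:monotone}, $S$ has a nonincreasing density $f$ beyond $(k-1)m+\kappa$. For $\eps$ in this range,
\[
G(\eps)=\int_{-\infty}^0\Gamma_t(u)f(\eps-u)\,du+\E[\Gamma_t(\eps-S);\,S\le\eps].
\]
The first term is nonincreasing because $\Gamma_t\ge0$. The second is zero or a positive multiple of a density of $S+U$, where $U$ is independent of $S$ and has the law in condition~2. By Lemma~\ref{lem:monotone} again, it agrees almost everywhere with a nonincreasing function beyond $(k-1)m+m'+\kappa$. Hence $G'\le0$ there, and also at the endpoint by continuity. So no replacement decreases the divergence.
\end{proof}

\section{Analysis of the Gaussian Mechanism}
\label{sec:gaussian}

In this section we check the three conditions of Theorem~\ref{thm:composition}. Fix a triangle pair with curve $H$ and KL divergence $K$, and let $\Delta:=H_*-H$ and $\Gamma(u):=\int_u^\infty\Delta$. We assume throughout that either $h=0$ and $\mu\le2$, or $\mu\le\mu_0$ for a sufficiently small absolute constant $\mu_0$. We then take $\sigma_0=2/\mu_0$.

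\medskip\noindent\textbf{The gap at positive privacy loss\quad}
The gap $\Delta$ can be arbitrarily small, so we need upper and lower bounds with the same prefactor.

\begin{lemma}\label{lem:gap}
We have $\Delta\ge0$ on $[0,\infty)$. On $(0,\infty)$, the function $\Gamma$ is zero or proportional to a $(Cs,0)$-smooth density.
\end{lemma}

\begin{proof}
Parametrize $u\ge0$ by $e^u=1+\gamma(e^{\mu y}-1)$ with $y\ge0$. In~\eqref{eq:split} we then have $\beta=e^{\mu y}$, $w\ge e^{-2y}$ and $1-w=(1-\gamma)(1-e^{-\mu y})$. Put $g:=(\mu-\nu)+(1-\gamma)\mu(\mu-|v|)$. We claim that
\begin{equation}\label{eq:twosided}
0\le\Delta(u)\le C\gamma g\,e^{-0.4y^2}\quad(y\ge0),\qquad \Delta(u)\ge c\gamma g\,e^{-0.7y^2}\quad(y\ge1).
\end{equation}

Let $\Theta(z):=H_\beta(N_z\|N_0)$, so that $\Theta'(z)=\phi(\mu y/z-z/2)$ and $H_*(u)=\gamma\Theta(\mu)$. By~\eqref{eq:split} and convexity,
\[
\Delta(u)\ge\gamma w\big(\Theta(\mu)-\Theta(\nu)\big)+\gamma(1-w)\big(\Theta(\mu)-\Theta(|v|)\big)\ge0.
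\]
Integrating $\Theta'$ over the last tenth of $[z,\mu]$ gives $\Theta(\mu)-\Theta(z)\ge c(\mu-z)e^{-y^2/1.62}$. Also $1-w\ge c(1-\gamma)\mu$ for $y\ge1$. This proves the lower bounds.

For the upper bound, let $\bar v$ be the reflection of $v$ in the centre of the enclosing ball. The parallelogram law gives $|z-v|^2+|z-\bar v|^2\le\mu^2$ for every $z$ in the ball. Applying this to $z=0$ and $z=v'$ gives $|v'|^2\le2(\mu^2-|v|^2)+2(\mu^2-\nu^2)$. Since $2a\mu\ge2a\nu=|v|^2+\nu^2-|v'|^2$, we get
\[
\mu-a\le3(\mu-|v|)+3(\mu-\nu).
\]
Evaluate~\eqref{eq:split} on $\{x_1>a+y-\mu/2\}$ and compare with $\Theta(\mu)=\Phi(\mu/2-y)-\beta\Phi(-\mu/2-y)$. This gives
\[
\Delta(u)\le\gamma e^{\mu y}\big[w(\mu-\nu)+(1-w)(\mu-a)\big]\max_{|z-y|\le1}\phi(z).
\]
As $1-w\le\min\{1,(1-\gamma)\mu y\}$, the bracket is at most $4(1+y)g$. This proves~\eqref{eq:twosided}.

If $g=0$ we are done. Otherwise, use $s\le du/dy\le se^{2y}$ to obtain
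\[
0<\Gamma(u)\le C\gamma gs\,e^{-0.38y^2},\qquad \int_0^\infty\Gamma=\int_0^\infty u\Delta\ge c\gamma gs^2,\qquad \int_0^\infty u\Gamma\le C\gamma gs^3.
\]
Apply Definition~\ref{def:regular} with $f=\Gamma$ and $m=As$, for a large absolute constant $A$. Then $F(\infty)\ge cA\gamma gs^3$ and $T'=As-u+F\Delta/\Gamma^2$. This is nonnegative for $u\le As$. For $u>As$ we have $y\ge1$, and
\[
F\Delta/\Gamma^2\ge cAs\,e^{0.06y^2}\ge sye^{2y}\ge u
\]
once $A$ is large enough.
\end{proof}

\noindent\textbf{The integrated gap\quad}
For $u<0$ the gap $\Delta$ may be negative. We control it by comparing KL divergences.

\begin{lemma}\label{lem:integrated}
We have $\Gamma\ge0$ on $\R$. In particular, $K\le K_*$.
\end{lemma}

We use two known identities. Let $\xi\sim\mathrm{Ber}(\gamma)$, let $Z$ be standard normal, and put $Y=\sqrt t\,\xi v+Z$. Let $\pi_1$ be the posterior probability of $\xi=1$ given $Y$. Let $\pi_0$ be the same function of $Y$ computed as if the signal were $v'$. The de Bruijn identity for relative entropy~\cite{Ver10} states that
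\begin{equation}\label{eq:bruijn}
K=\frac12\int_0^1\E|v\pi_1-v'\pi_0|^2\,dt.
\end{equation}
Define $\Psi$ by $\E\pi_1^2=\Psi(t|v|^2)$. The formula for the derivative of the minimum mean-square error~\cite{GWSV11} gives $\Psi'(t|v|^2)=\E[\pi_1^2(1-\pi_1)^2]$.

\begin{proof}[Proof of Lemma~\ref{lem:integrated}]
By Lemma~\ref{lem:gap} we may take $u<0$. Let $H_\nu^\circ$ and $K_\nu^\circ$ be the curve and KL divergence of the scalar pair $(P_\nu,P_0)$. Post-processing gives $H_\nu^\circ\le H_*$.

For $\alpha<1$, the coefficient of $N_0$ in $P_v-\alpha P_{v'}$ is positive. Moving this component from $0$ to $v'$ does not increase its mass on any half-plane $\{x_1>z\}$, and the resulting pair is a copy of $(P_\nu,P_0)$. Optimizing over $z$ shows that $H\ge H_\nu^\circ$ on $(-\infty,0)$. With~\eqref{eq:kl}, we obtain
\begin{equation}\label{eq:gammalower}
\Gamma(u)\ge\int_0^\infty(H_*-H_\nu^\circ)+K_\nu^\circ-K\ge\frac{\gamma^2(\mu^2-\nu^2)}4+K_\nu^\circ-K.
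\end{equation}
For the second inequality, write $H_*-H_\nu^\circ=\gamma\int_\nu^\mu\phi(\ln\beta/z-z/2)\,dz$ and use $du\ge\gamma\,d\ln\beta$.

Put $\zeta:=\langle v,v'\rangle=h^2-ab$. Then $|v|^2=a\nu+\zeta$, $|v'|^2=b\nu+\zeta$, and
\[
|v\pi_1-v'\pi_0|^2=a\nu\pi_1^2+b\nu\pi_0^2+\zeta(\pi_1-\pi_0)^2.
\]
The posterior $\pi_0$ increases with $\langle v',Y\rangle$, and $\langle v',v\rangle\le|v'|^2$. Hence $\E\pi_0^2\le\Psi(t|v'|^2)$. Applying~\eqref{eq:bruijn} to both pairs gives
\begin{align*}
2(K-K_\nu^\circ)\le\int_0^1\Big(&a\nu\big[\Psi(t|v|^2)-\Psi(t\nu^2)\big]+b\nu\big[\Psi(t|v'|^2)-\Psi(t\nu^2)\big]\\
&+\zeta\,\E(\pi_1-\pi_0)^2\Big)dt.
\end{align*}
If $\zeta\le0$, all three terms are nonpositive and we are done. This covers $h=0$.

Suppose that $\zeta>0$, and put $\lambda:=\gamma^2(1-\gamma)^2$. Changing the log-odds of $\pi$ by $z$ changes $\pi(1-\pi)$ by a factor between $e^{-|z|}$ and $e^{|z|}$. Hence $c\lambda\le\Psi'\le C\lambda$ on $[0,4]$. The log-odds of $\pi_1$ and $\pi_0$ differ by at most $\nu(|Y_1|+1)$, so also $\E(\pi_1-\pi_0)^2\le C\lambda\nu^2$. Comparing both values with $\Psi(ta\nu)$ gives
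\[
\Psi(t|v|^2)-\Psi(t\nu^2)\le t\lambda(C\zeta-cb\nu),
\]
and similarly for $v'$. Therefore
\[
K-K_\nu^\circ\le\lambda\nu^2(C\zeta-c\,ab).
\]
We are done if the right side is nonpositive. Otherwise $h^2=ab+\zeta\le C\zeta$. The triangle has no obtuse angle, so its smallest enclosing disc is bounded by its circumcircle. Thus
\[
\mu^2\ge\frac{|v|^2|v'|^2}{h^2}=\nu^2+\frac{\zeta^2}{h^2}\ge\nu^2+c\zeta.
\]
It follows that $K-K_\nu^\circ\le C\mu^2\gamma^2(\mu^2-\nu^2)$. For small $\mu_0$, the right side of~\eqref{eq:gammalower} is nonnegative. Finally, $K_*-K=\Gamma(-\infty)$ by~\eqref{eq:kl}.
\end{proof}

\noindent\textbf{Regularity of the privacy loss\quad}
We treat the extreme left tail of the loss as a mixture of point masses, and show that the rest is smooth.

\begin{lemma}\label{lem:regular}
For each $q\ge2$ there are constants $A_q$ and $A_q'$ such that the loss of the triangle pair is $(m,\kappa)$-regular with
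\[
m=K_*+A_q\,s\,k^{1/q-1},\qquad \kappa=A_q'\,s\,k^{4/q}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the density of the loss.}
The second coordinate $x_2$ has the same law under $P_v$ and $P_{v'}$. Let $\eta$ be the posterior probability of inclusion given $x_2$. Its log-odds exceed those of $\gamma$ by $hx_2-h^2/2$, so $\E(\eta/\gamma)^j\le C_j$ for every real $j$. Given $\eta$, the first coordinate has densities
\[
p(x)=(1-\eta)\phi(x)+\eta\phi(x-a),\qquad \tilde p(x)=(1-\eta)\phi(x)+\eta\phi(x+b).
\]
The loss is $\ell(x)=\ln(p(x)/\tilde p(x))$, which vanishes at $x_0=(a-b)/2$. With $\pi_1=\eta\phi(x-a)/p$ and $\pi_0=\eta\phi(x+b)/\tilde p$, we have
\begin{equation}\label{eq:slope}
\ell'=a\pi_1+b\pi_0,\qquad e^{-\mu(|x|+1)}\le\frac{\ell'}{\eta\nu}\le e^{\mu(|x|+1)},\qquad -b\le\frac{\ell''}{\ell'}\le a.
\end{equation}

In Steps 1 and 2, an expectation at a point $u$ is taken over $\eta$, with $x=\ell^{-1}(u)$. The integrand is zero when $u$ is outside the range of $\ell$. The density $f$ of the loss satisfies
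\begin{equation}\label{eq:density}
f(u)=\E\frac p{\ell'},\qquad -f'(u)=\E\frac{\omega p}{\ell'^2},\qquad \omega:=x-a\pi_1+\frac{\ell''}{\ell'}\in[x-\mu,x+\mu].
\end{equation}
Both integrands vanish as $|x|\to\infty$ and have integrable suprema by~\eqref{eq:slope}. So $f$ is $C^1$ on $\R$. The set $\{f>0\}$ is an interval, since every range of $\ell$ contains $0$.

Put $J(u):=\E p$, $M(u):=\E[p/\ell'^2]$ and $\rho:=\gamma\nu\le s$. Each of the weights
\[
W=\rho^2|\omega|/\ell'^2,\qquad W=\ell'/\rho,\qquad W=|\ell|/\rho
\]
is at most $C(\eta/\gamma+\gamma/\eta)^2e^{5|x|}$, while $p\le e^{2|x|}\phi(x)$. Hence $\E[W^qp]\le C_q$, and H\"older's inequality gives $\E[Wp]\le C_qJ^{1-1/q}$. Cauchy--Schwarz gives $J^2\le f\,\E[\ell'p]$ and $f^2\le JM$. Together these yield
\begin{equation}\label{eq:holder}
\frac{|f'|}{f^2}\le C_qJ^{-1-3/q},\qquad \frac M{f^2}\ge\frac1J,\qquad J(u)\le C_q(s/|u|)^q.
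\end{equation}
The bound on the third weight also shows that the loss has $L^q$ norm at most $C_qs$.

\emph{Step 2: the two tails.}
We find $u_0\in[0,Cs]$ such that
\begin{equation}\label{eq:tails}
\Pr[\ell\le u]\le CJ(u)\quad(u\le u_0),\qquad -f'(u)\ge M(u)\quad(u>u_0).
\end{equation}
Since $p/\phi$ is nondecreasing,
\begin{equation}\label{eq:mills}
\int_{-\infty}^xp\le p(x)\Phi(x)/\phi(x).
\end{equation}
If $h=0$, then $\eta=\gamma$. In this case $u_0=\ell(\mu+1)$ works by~\eqref{eq:density} and~\eqref{eq:mills}.

If $h>0$, take $u_0=5\rho$. As $\mu\to0$, uniformly in $\eta$ and $|x|\le10$,
\[
\ell(x)=\eta\nu(x+o(1)),\qquad \ell'(x)=\eta\nu(1+o(1)),\qquad p(x)=\phi(x)(1+o(1)).
\]
For $u\le0$ we have $x\le x_0\le1$, so~\eqref{eq:mills} gives the first claim. For $0\le u\le u_0$, the event $\eta\ge2\gamma/3$ has probability at least $1/2$ and forces $x\in[-1,9]$. Thus $J(u)\ge c$, and the first claim holds here too.

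Now let $u>u_0$ and put $t:=u/\nu>5\gamma$. We have $-f'-M\ge\E[(x-\mu-1)p/\ell'^2]$. For small $\mu_0$ the integrand is
\begin{itemize}
\item nonnegative if $\eta\le t/5$, since $x\ge3/2$ whenever $x$ is defined;
\item at least $c/u^2$ if $t/5<\eta\le t/2$, since then $x\in[3/2,6]$;
\item at least $-C/u^2$ if $\eta>t/2$, since then $x\in[-1,3]$.
\end{itemize}
If $t\ge2$, the last case does not occur. Otherwise $\{\eta>t/5\}=\{x_2>z\}$ for some $z\ge0$, and $\eta>t/2$ implies $x_2>z+\ln(5/2)/h$. Apply log-concavity of $\Phi$ to each Gaussian component of $x_2$. This gives
\[
\Pr[\eta>t/2]\le2\,\Phi\big(\mu-\ln(5/2)/\mu\big)\Pr[\eta>t/5].
\]
For small $\mu_0$ the second case therefore outweighs the third. This proves~\eqref{eq:tails}.

\emph{Step 3: checking the definition.}
Choose $l$ with $\Pr[\ell\le l]=1/(2k)$. Markov's inequality gives $-l\le C_qsk^{1/q}$. Let $F(u)=\int_l^u(m-y)f(y)\,dy$. By $K\le K_*$ and H\"older's inequality, a large enough $A_q$ gives
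\begin{equation}\label{eq:flux}
F(\infty)=(m-K)\Pr[\ell>l]-\E[K-\ell;\,\ell\le l]\ge s/k.
\end{equation}
In particular $l<m$, so the part of the law below $l$ is a mixture of permitted point masses. Note also that $m\le C_qs$. It remains to check~\eqref{eq:T} above $l$.

If $l<u\le u_0$, then~\eqref{eq:tails} gives $J(u)\ge c/k$ and
\[
F(u)\le(m-l)\Pr[\ell\le u]\le C_qsk^{1/q}J(u).
\]
By~\eqref{eq:holder}, $T'\ge-u_0-C_qsk^{4/q}\ge-\kappa$ for large $A_q'$.

If $u>\max\{l,u_0\}$, then~\eqref{eq:tails} and~\eqref{eq:holder} give $T'\ge-u+F/J$. This suffices when $u\le\kappa$. For $u>\kappa\ge m$ and large $A_q'$,
\[
uJ(u)\le C_qs(s/\kappa)^{q-1}\le s/k\le F(u),
\]
so $T'\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}, it suffices to compare a product of triangle pairs with $k$ copies of the reference pair. Choose $q\ge2$ with $4/q\le\theta$. Lemmas~\ref{lem:integrated}, \ref{lem:gap} and~\ref{lem:regular} give the three conditions of Theorem~\ref{thm:composition}, with $m'=Cs$. The last lemma also covers the reference pair. The resulting threshold is $(k-1)m+m'+\kappa\le kK_*+C_\theta sk^\theta$.
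\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
Let $\eps_0=kK_*+C_{1/2}s\sqrt k$, and let $S$ be the composed reference loss. We claim that $\Pr[S\ge\eps_0+s\sqrt k]\ge c$. By~\eqref{eq:slope}, each summand has variance between $cs^2$ and $Cs^2$ and third absolute moment at most $Cs^3$. The Berry--Esseen theorem gives the claim for $k$ above an absolute constant. For smaller $k$, use $\ell(x)\ge s(x-1)$, which holds by convexity, together with $K_*\le s$. Hence $\delta_R(\eps_0)\ge c(1-e^{-s\sqrt k})$. Since $\delta_R$ is nonincreasing, the hypothesis with a small enough constant forces $\eps\ge\eps_0$.
\end{proof}

\section{Explicit Constants for Scalar Queries}
\label{sec:explicit}

We have not computed $\sigma_0$ or $C_\theta$. In this section we show that the same method gives small constants in the model of~\cite{LRKS24}.

\begin{proposition}\label{prop:explicit}
If $d=1$, $\sigma\ge4$ and $k\ge2$, then $\delta_S(\eps)=\delta_R(\eps)$ for all
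\[
\eps\ge kK_*+\gamma\big(10+3e^{\mu\sqrt{2\ln k}}\big).
\]
\end{proposition}

The inequality $1-\gamma+\gamma L\ge L^\gamma$ gives $\Psi(t)\le\gamma^2e^t$, so $K_*\le\gamma^2(e^{\mu^2}-1)/2$ by~\eqref{eq:bruijn}. Section~8 of~\cite{LRKS24} uses $\sigma=4$, $\gamma=0.05$ and $k=1000$. For these parameters the threshold is at most $0.356+1.463<1.82$.

\begin{proof}
By Lemma~\ref{lem:reduction} we may take $h=0$. Scaling $a$ and $b$ down is a post-processing, so we may also take $a+b=\mu\le1/2$. Condition~1 of Theorem~\ref{thm:composition} holds by Lemma~\ref{lem:integrated}.

We use the notation of Lemma~\ref{lem:regular} with $\eta=\gamma$. We have $\min\{\pi_0,\pi_1\}\le\gamma$. Also $|\pi_1-\pi_0|\le|\ell|$, because $(1-\pi_0)/(1-\pi_1)=e^\ell$. Hence
\begin{equation}\label{eq:growth}
\ell'\le\mu\min\{1,\gamma+|\ell|\},\qquad |\ell(x)|\le\gamma(e^{\mu|x-x_0|}-1),\qquad |x_0|\le\mu/2.
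\end{equation}

\emph{Condition 3.} Put $z=2\mu+\sqrt{2\ln k}$, $R=e^{\mu\sqrt{2\ln k}}$, $l=\ell(-z)$ and $m=K_*+2\gamma/k\le9\gamma/8$. Then $|\ell(\pm z)|\le1.87\gamma R$. Since $p\le\phi$ on $(-\infty,0]$, we have
\[
\Pr[\ell\le l]\le\frac1{2k},\qquad \E[|\ell|;\,\ell\le l]\le\gamma e^{\mu^2}\Phi(\mu-z)\le\frac{1.29\gamma}{2k}.
\]
With $K\le K_*\le\gamma/8$, the identity in~\eqref{eq:flux} gives $F(\infty)\ge0.75\gamma/k$. By~\eqref{eq:density},
\[
T'\ge m-\ell(x)+(x-\mu)F/p(x).
\]
For $-z<x<\mu$, combine~\eqref{eq:mills} with $\Phi(x)/\phi(x)=\int_0^\infty e^{xy-y^2/2}dy\le e^{\mu^2/2}/(\mu-x)$. This gives
\[
T'\ge m-\ell(\mu)-e^{1/8}(m-l)\ge-0.61\gamma-2.12\gamma R\ge-3\gamma R.
\]
For $\mu\le x\le z$ we have $T'\ge-\ell(z)\ge-3\gamma R$. For $x>z$ we have $x-\mu\ge1$ and
\[
\ell(x)p(x)\le\gamma e^{2\mu^2}\phi(x-2\mu)\le0.66\gamma/k.
\]
Either $\ell(x)\le m$ or $F\ge F(\infty)$, and in both cases $T'\ge0$. So the loss is $(m,3\gamma R)$-regular.

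\emph{Condition 2.} For $u>0$, the curve of the pair with parameters $(a,\mu-a)$ is
\[
\sup_y\big\{\gamma\Phi(-y)-\gamma e^u\Phi(-y-\mu)-(1-\gamma)(e^u-1)\Phi(-y-a)\big\}.
\]
For $a>0$ the maximizer is $y=\ell^{-1}(u)-a$. So the derivative in $a$ is $(1-\gamma)\chi(u)$, where $\chi(u):=(e^u-1)\phi(\ell^{-1}(u))$. Integrating up to $a=\mu$ expresses $\Gamma$ on $(0,\infty)$ as a positive mixture of functions $\tilde\Gamma(u)=\int_u^\infty\chi$.

Let $u_1=8\gamma$. For $u\ge u_1$ and $x=\ell^{-1}(u)$, the bounds~\eqref{eq:growth} give
\[
u(\ln\chi)'\le1+u-\frac{ux}{\ell'}\le1-(x-\mu)\frac u{\ell'}\le1-\frac{\ln9-3\mu^2/2}\mu\cdot\frac8{9\mu}\le-5.
\]
It follows that $\chi/\tilde\Gamma\ge4/u$ and $\tilde\Gamma(u)\le\tilde\Gamma(u_1)(u_1/u)^4$ for $u\ge u_1$. Apply Definition~\ref{def:regular} to $f=\tilde\Gamma$ with $u_1$ in place of $m$. Then $F(\infty)\ge(\frac12-\frac16)u_1^2\tilde\Gamma(u_1)$. Clearly $T'\ge0$ for $u\le u_1$, and for $u>u_1$ we have $T'\ge-u+4u^3/(3u_1^2)\ge0$. Theorem~\ref{thm:composition} now applies with $m'=8\gamma$ and $\kappa=3\gamma R$.
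\end{proof}

\section{Counterexamples below the Mean and under Adaptivity}
\label{sec:limits}

In this section we show that neither the restriction on $\eps$ nor non-adaptivity can be dropped.

\begin{proposition}\label{prop:counter}
Let $d=1$, $\sigma>0$, $k\ge2$ and $0\le\eps<(k-1)\mu^2/2$. For all $\gamma$ sufficiently close to $1$, we have $\delta_S(\eps)>\delta_R(\eps)$. In fact, $\delta_S(\eps)$ exceeds the divergence of each of the $k+1$ products of the reference pair and its reverse.
\end{proposition}

As $\gamma\to1$ we have $K_*\to\mu^2/2$. So for $\theta<1$, the term $kK_*$ in Theorem~\ref{thm:main} cannot be multiplied by any fixed constant below $1$.

\begin{proof}
Let the substituted record change from $1$ to $-1$ in every query, and give all other records a common value in query $t$. After normalization, query $t$ is the pair
\[
\big(\gamma N_\mu+(1-\gamma)N_{z_t},\ \gamma N_0+(1-\gamma)N_{z_t}\big)
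\]
for any chosen $z_t\in[0,\mu]$. The endpoints give the reference pair and its reverse.

At $\gamma=1$ the optimal event is $\{\sum_tx_t>\tau\}$ with $\tau=\eps/\mu+k\mu/2$, and ties have measure zero. Let $\delta_0$ be the divergence at $\gamma=1$. By dominated convergence, the divergence as $\gamma\to1$ is
\[
\delta_0+(1-\gamma)\sum_t\big(\psi(z_t)-\delta_0\big)+o(1-\gamma),
\]
where
\[
\psi(z):=\Phi\Big(\frac{z+(k-1)\mu-\tau}{\sqrt k}\Big)-e^\eps\,\Phi\Big(\frac{z-\tau}{\sqrt k}\Big).
\]
The derivative $\psi'(z)$ has the sign of $(k-1)\mu(\mu/2-z)-\eps$. So $\psi$ has its unique maximum at $z=\mu/2-\eps/((k-1)\mu)\in(0,\mu)$. For $\gamma$ near $1$, using this value in every query strictly beats every choice of endpoints.
\end{proof}

In the adaptive model, the vector of a record in query $t$ may depend on the earlier outputs, as it does in DP-SGD.

\begin{proposition}\label{prop:adaptive}
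For every $\sigma$, $\gamma$, $\eps$ and $k\ge2$, some adaptive queries have divergence strictly larger than $\delta_R(\eps)$. On the other hand, under the assumption on $\sigma$ in Theorem~\ref{thm:main}, all adaptive queries and all neighbours $D,D'$ satisfy
\[
\int_\eps^\infty H_{e^u}(\M(D)\|\M(D'))\,du\le\int_\eps^\infty\delta_R(u)\,du\qquad\text{for all }\eps\in\R.
\]
\end{proposition}

\begin{proof}
For the first claim, use the reference pair for $k-1$ queries and let $S$ be the observed loss. Reverse the last query exactly when $u:=\eps-S<\ln(1-\gamma)$, an event of positive probability. On this event $H_*(u)=1-e^u$. The reversed pair has a strictly larger curve at $u$, because its loss is unbounded below.

For the second claim, reveal the same information as in Lemma~\ref{lem:reduction}. Put $g(y):=\int_0^\infty(1-e^{u-y})_+\,du$, so that $\int_\eps^\infty H=\E g(\ell-\eps)$ for any pair. Conditional on the past, the next step is dominated by a triangle pair. By Lemma~\ref{lem:integrated}, its loss $\ell_t$ satisfies $\E g(\ell_t-u)\le\E g(\ell_*-u)$ for every $u$, where $\ell_*$ is the reference loss. Now replace the losses by independent reference losses, from the last step to the first.
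\end{proof}

\section{Discussion}

We have shown that a pair of datasets can remain exactly worst under composition without being a dominating pair. For non-adaptive Gaussian queries on fixed-size batches, this gives a simple procedure. Run a remove-direction Poisson accountant with rate $B/n$ and noise multiplier $\sigma/2$. In the range of Theorem~\ref{thm:main}, the curve it computes is the exact curve under substitution. For scalar queries, Proposition~\ref{prop:explicit} gives a condition that can be checked directly.

This procedure should not be applied unchanged to DP-SGD. Proposition~\ref{prop:adaptive} shows that it understates $\delta$ for general adaptive queries. Since curves are nonincreasing, the same proposition gives the valid replacement $\inf_{t>0}t^{-1}\int_{\eps-t}^\infty\delta_R(u)\,du$.

Three questions remain. We have not determined whether the lower bounds on $\sigma$ are necessary. Our constants in dimension $d>1$ are not explicit. Finally, our counterexamples need a large sampling rate, so the conjectured equality may still hold for all $\eps\ge0$ when $\gamma$ is small and $\sigma$ is large.

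\end{document}
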